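# Equalizing Risks under Constraints: Sharp Finite-Sample Bounds by Entropy Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper is concerned with the estimator of Wirsching and Fischer, which obtains a probability vector from $n$ multinomial observations in $N$ categories by equalizing one-sided posterior risks, possibly under the constraints $\hat p_i\ge m$. They proved its consistency for fixed $N$, without constraints, and for a positive continuous prior density. We replace this limit statement by inequalities valid for all $N$, $n$ and all count vectors. Suppose that the logarithm of the prior density has a concave modulus of continuity $\omega$. Then the unconstrained estimate lies within $\ell^1$-distance $4N/n+48\,\omega(n^{-1/2})/\sqrt n$ of the relative frequencies. For every $m<1/N$, the constrained estimate lies within
$$32\,\frac Nn+48\sqrt{\frac{N}{n\log N}}\;\omega\Big(\sqrt{\frac{\log N}{nN}}\Big)$$
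of a prior-free rule which we call entropy discounting. If $\omega(n^{-1/2})\le1$, both bounds, truncated at 1, are sharp up to absolute factors in the worst case over priors, counts and (for the second) thresholds. For fixed $\omega$ and $N=o(n)$ we obtain consistency without constraints, and we identify the limit under constraints. This limit can differ from that of square-root discounting.

## 1 Introduction

Let $N\ge2$ categories be observed with counts $c=(c_1,\dots,c_N)$, where $n:=\sum c_i\ge1$. The relative frequencies $q:=c/n$ form a point of the simplex $\Delta^N\subset\mathbb R^N$ of probability vectors. In applications such as the training of Markov models, products of many estimated probabilities must not underflow. One therefore prescribes a threshold $0\le m<1/N$ and asks for estimates with $\hat p_i\ge m$.

Wirsching and Fischer [13] proposed a Bayesian solution. Given a prior density $\psi$, let $\Pi_c$ be the posterior and $G_i$ its $i$-th marginal distribution function. Among the probability vectors $x$ respecting the threshold, they choose the one that minimizes the largest of the risks $\Pi_c(\theta_i>x_i)$. The result is
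$$\hat p_i=\max\{m,\,G_i^{-1}(\tau)\},\qquad\text{with $\tau$ such that }\sum_i\hat p_i=1. \tag{1}$$
Their consistency theorem [13, Theorem 3] treats $m=0$, fixed $N$, and a strictly positive continuous $\psi$. It gives no rate. For $m>0$ they relate (1) asymptotically to square-root discounting, which lowers $q_i$ in proportion to $\sqrt{q_i(1-q_i)}$. That comparison concerns the risks, and leaves the limit of the estimates undetermined when a constraint is active.

Our main result, Theorem 8, describes (1) for every sample. Write $\|\cdot\|$ for the $\ell^1$-norm, and let $\omega$ be a concave modulus of continuity of $\log\psi$ with respect to total variation distance. For $m=0$ we prove
$$\|\hat p-q\|\le4\,\frac Nn+48\,\frac{\omega(n^{-1/2})}{\sqrt n}, \tag{2}$$
and for every $0\le m<1/N$,
$$\|\hat p-D_m(q)\|\le32\,\frac Nn+48\sqrt{\frac{N}{n\log N}}\;\omega\Big(\sqrt{\frac{\log N}{nN}}\Big). \tag{3}$$
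The vector $D_m(q)$ is obtained by lowering all frequencies to a common level of binary relative entropy, stopping at $m$. It involves neither the prior nor any integration. Counts may vanish, and $N$ may be arbitrarily large.

Provided that $\omega(n^{-1/2})\le1$, Theorem 9 gives matching worst-case lower bounds, including the logarithms in (3). Thus the contribution of the prior is free of $N$ without constraints, whereas a threshold can amplify it by a factor as large as $\sqrt{N/\log N}$. For fixed $N$ we also show that a prior density of full support suffices for convergence, uniformly in counts and thresholds (Theorem 10).

We know of no later study of the estimator (1), but several general results are close. For fixed $N$, Diaconis and Freedman [5] proved that multinomial posteriors concentrate near $q$ uniformly in the data, and Ganesh and O'Connell [6] found their large deviations. At a fixed interior parameter, efficiency of Bayes estimators is known for wide classes of losses; see Requadt, Li and Munk [12]. For growing $N$, normal approximations of the posterior are due to Boucheron and Gassiat [2] and Katsevich [10]. The error bound of [10] has order $N/\sqrt{n\min_ip_i}$, where $p$ is the true vector, so it requires $n\gg N^3$ and no very rare categories. Moreover, an approximation in total variation does not locate the quantiles in (1) when $\tau$ is exponentially small, as it is under an active constraint.

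Our argument avoids normal approximation of the joint posterior. It uses two published results, stated in Appendix A: the binomial inequalities of Alfers and Dinges [1] and Zubkov and Serov [14], and the negative association of Dirichlet vectors [9]. Other borrowed ideas are credited where they occur. Sections 2 and 3 treat the discounting rule, and Section 4 the posterior quantiles. Sections 5 and 6 contain the upper and lower bounds, and Sections 7 and 8 their consequences.

## 2 Entropy Discounting

The binary relative entropy is
$$K(t,x):=t\log\frac tx+(1-t)\log\frac{1-t}{1-x}=\int_x^t\frac{t-s}{s(1-s)}\,ds. \tag{4}$$
It is jointly convex, and for $0<x<1$ it satisfies the standard bounds
$$K(t,x)\le\frac{(t-x)^2}{x(1-x)},\qquad K(t,x)\ge\frac{(t-x)^2}{2t}\quad\text{if }x\le t. \tag{5}$$
For $t\in[0,1]$ and $\lambda\ge0$ put
$$\ell(t,\lambda):=\min\{x\in[0,t]:K(t,x)\le\lambda\}.$$
This is the familiar Kullback–Leibler lower confidence limit (compare [7]). For $t>0$ it is the unique root of $K(t,x)=\lambda$ in $(0,t]$. We have $\ell(0,\lambda)=0$, $\ell(t,0)=t$ and $\ell(1,\lambda)=e^{-\lambda}$. The function $\ell$ is continuous and inherits joint convexity from $K$. It is nondecreasing in $t$ and nonincreasing in $\lambda$.

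For $q\in[0,1]^N$ let $W(q,\lambda)$ have the components $\max\{m,\ell(q_i,\lambda)\}$. If $q\in\Delta^N$, their sum is at least 1 at $\lambda=0$ and tends to $Nm<1$ as $\lambda\to\infty$. We define *entropy discounting* by
$$D_m(q):=W(q,\lambda),\qquad\text{with $\lambda$ such that }W(q,\lambda)\in\Delta^N.$$
By monotonicity, this vector is unique. It equals $q$ exactly when all $q_i\ge m$.

The following observation will be used repeatedly. If $x,y\in\Delta^N$ and the components of $w-y$ have a common sign, then $\|w-y\|=|\sum w_i-1|\le\|w-x\|$. Hence
$$\|x-y\|\le2\|x-w\|. \tag{6}$$
In particular, (6) applies to $y=D_m(q)$ and $w=W(q,\lambda)$ for any $\lambda\ge0$.

The derivative $\partial_t\ell$ is unbounded near $t=1$. Part (c) of the next lemma compensates for this by a change of level. For $\lambda,\lambda'>0$, write $\Delta(\lambda,\lambda'):=|\lambda-\lambda'|/\max\{\lambda,\lambda'\}$.

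**Lemma 1** *Let $t,t'\in[0,1]$ and $\lambda,\lambda'>0$.*

*(a) If $t\le1/2$, then $|\ell(t,\lambda)-\ell(t',\lambda)|\le2|t-t'|$.*

*(b) $|\ell(t,\lambda)-\ell(t,\lambda')|\le t\,\Delta(\lambda,\lambda')$.*

*(c) Given $t\in(0,1]$, $t'\in(0,1)$ and $\lambda'>0$, there is $\lambda>0$ with*
$$|\ell(t,\lambda)-\ell(t',\lambda')|\le2|t-t'|,\qquad(1-t)\,\Delta(\lambda,\lambda')\le6|t-t'|. \tag{7}$$

**Proof:** By convexity, the slope of the chord in (a) is at most that of the chord over $[1/2,1]$, which is at most 2. For (b), compare the chord in the same way with the one over $[0,\max\{\lambda,\lambda'\}]$.

In (c), the case $t=1$ is settled by $\lambda=-\log\ell(t',\lambda')$. Let $t<1$. We consider points $(s,x)$ with $0<x<s<1$, and the region $\mathcal H:=\{x\le2s-1\}$. Along a level curve $x=\ell(s,\lambda)$, implicit differentiation gives
$$\frac{dx}{ds}=\frac1{s-x}\int_x^s\frac{x(1-x)}{u(1-u)}\,du\le\frac{1-x}{1-s}.$$
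This is at most 2 whenever $x\ge2s-1$.

In $\mathcal H$, put $A=\log(s/x)$ and $B=\log((1-x)/(1-s))$. Then $K=sA-(1-s)B$ and $(1-s)\partial_sK=A-K$. Since $(s-x)/(1-s)\ge1$, we have $(1-s)B\le(s-x)\log2\le sA\log2$. As $s>1/2$, it follows that $K\ge A/7$. Therefore
$$0\le\partial_s\log K(s,x)\le\frac6{1-s}\qquad\text{in }\mathcal H.$$

We now move from $(t',\ell(t',\lambda'))$ to the line $s=t$, stopping as soon as that line is reached.

- If $t>t'$, follow the level curve until it meets $\mathcal H$, and then keep $x$ fixed.
- If $t<t'$, keep $x$ fixed as long as the point is in $\mathcal H$, and then follow the level curve through the point reached. Its slope is at most 2 there, and by convexity also to the left.

In either case $x$ changes by at most $2|t-t'|$, and $K$ changes only on a horizontal segment in $\mathcal H$. Let $\lambda$ be the final value of $K$, and let $t_-\le t_+$ be $t,t'$ in increasing order. Then
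$$\Delta(\lambda,\lambda')\le1-\Big(\frac{1-t_+}{1-t_-}\Big)^6\le\frac{6|t-t'|}{1-t_-}\le\frac{6|t-t'|}{1-t}.\qquad∎$$

**Theorem 2** *For $x,q\in\Delta^N$, $q'\in[0,1]^N$ and $\lambda'\ge0$,*
$$\|x-D_m(q)\|\le2\|x-W(q',\lambda')\|+16\|q-q'\|.$$
*In particular, $D_m$ has Lipschitz constant at most 16 on $\Delta^N$, for all $N$ and $0\le m<1/N$.*

**Proof:** Let $q_1$ be the largest component of $q$, so that $q_i\le1/2$ for $i\ge2$. By continuity we may assume $0<q_1'<1$ and $\lambda'>0$. Choose $\lambda$ according to (7) with $t=q_1$ and $t'=q_1'$. Parts (a) and (b) of Lemma 1, applied to the other components, give
$$\|W(q,\lambda)-W(q',\lambda')\|\le2\|q-q'\|+(1-q_1)\Delta(\lambda,\lambda')\le8\|q-q'\|.$$
Now use (6). For the last assertion, take $x=W(q',\lambda')=D_m(q')$. ∎

## 3 Square-Root Discounting and an Example

If $q\in\Delta^N$ is not a vertex, square-root discounting yields the vector $S_m(q)$ with components
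$$\max\big\{m,\;q_i-\alpha\sqrt{q_i(1-q_i)}\big\},$$
where $\alpha\ge0$ makes their sum equal to 1. The factor $\alpha$ is computed by the fast algorithm of [13, Section 2]. It also bounds the distance between the two rules.

**Lemma 3** *If $q\in\Delta^N$ is not a vertex, then $\|S_m(q)-D_m(q)\|\le2N\alpha^2$.*

**Proof:** We may assume $\alpha>0$. For $0<t<1$ put $v=t(1-t)$ and $a=t-\ell(t,\alpha^2/2)$. By (4),
$$\alpha^2=2K(t,t-a)=\int_0^a\frac{2u\,du}{v+u(2t-1-u)}. \tag{8}$$
The denominator differs from $v$ by at most $a$. Hence $|a^2-\alpha^2v|\le\alpha^2a$, which implies $|a-\alpha\sqrt v|\le\alpha^2$. Components with $q_i=0$ equal $m$ under both rules. So $\|S_m(q)-W(q,\alpha^2/2)\|\le N\alpha^2$, and (6) applies. ∎

For an example, take $p=(0,\frac14,\frac34)$ and $0<m\le\frac1{10}$. Then
$$S_m(p)=\Big(m,\ \frac14-\frac m2,\ \frac34-\frac m2\Big),\qquad\alpha=\frac{2m}{\sqrt3}.$$
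The denominator in (8) is strictly smaller for $t=\frac14$ than for $t=\frac34$. Equal discounts thus correspond to different entropy levels, and $D_m(p)\ne S_m(p)$.

Let $a_2,a_3$ be the two entropy discounts, so that $a_2+a_3=m$. Expanding (8) gives $a_2+\frac89a_2^2=a_3-\frac89a_3^2+O(m^3)$. Consequently
$$\|S_m(p)-D_m(p)\|=a_3-a_2=\tfrac13\alpha^2+O(\alpha^3),$$
and the exponent of $\alpha$ in Lemma 3 cannot be raised.

## 4 The Marginal Quantiles of the Posterior

A *modulus* is a concave nondecreasing function $\omega:[0,1]\to[0,\infty)$. For $0<\delta\le1$ it satisfies
$$\omega(\delta)\min\{1,s/\delta\}\le\omega(s)\le\omega(\delta)(1+s/\delta). \tag{9}$$
Put $d(\theta,\theta'):=\frac12\|\theta-\theta'\|$. Let $\Psi(\omega)$ be the class of strictly positive densities $\psi$ on $\Delta^N$ with
$$|\log\psi(\theta)-\log\psi(\theta')|\le\omega(d(\theta,\theta'))\qquad\text{for all }\theta,\theta'.$$
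Every prior admitted in [13] belongs to such a class with $\omega(0+)=0$: take the least concave majorant of the modulus of continuity of $\log\psi$. Constant moduli cover discontinuous densities that are bounded away from 0 and $\infty$. We use the abbreviations
$$\delta_0:=\frac1{\sqrt n},\qquad\delta_1:=\sqrt{\frac{\log N}{nN}},\qquad R_j:=\frac{\omega(\delta_j)}{n\delta_j}\quad(j=0,1). \tag{10}$$
The last terms of (2) and (3) are then $48R_0$ and $48R_1$.

The posterior $\Pi_c$ has density proportional to $\psi(\theta)\prod\theta_i^{c_i}$. Each $G_i$ is continuous and strictly increasing on $[0,1]$, so (1) determines a unique $\tau\in(0,1)$. An admissible vector whose risks are all at most $1-\tau$ dominates $\hat p$ componentwise, and hence equals $\hat p$. Thus (1) is the estimator of [13, Sections 4 and 5].

Let $\mu$ be the posterior for the uniform prior, that is, the Dirichlet distribution with parameters $c_i+1$. With $M:=n+N-1$, its marginal distribution functions $F_i$ are those of the beta distributions with parameters $(c_i+1,M-c_i)$. We write $F^{-1}(\tau)$ and $G^{-1}(\tau)$ for the vectors of marginal quantiles, $\mu(f)$ for $\int f\,d\mu$, and $\Phi,\varphi$ for the standard normal distribution function and density.

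Put $\zeta(t,x):=\operatorname{sgn}(x-t)\sqrt{2MK(t,x)}$. Theorem 11 in Appendix A gives
$$\Phi\Big(\zeta\Big(\frac{c_i+1}M,x\Big)\Big)\le F_i(x)\le\Phi\Big(\zeta\Big(\frac{c_i}M,x\Big)\Big)\qquad(0<x<1). \tag{11}$$

**Lemma 4** *Let $z\le0$ and $\tau=\Phi(z)$. There is $q'\in[0,1]^N$ with*
$$F_i^{-1}(\tau)=\ell\Big(q_i',\frac{z^2}{2M}\Big)\ \text{ for all }i,\qquad\|q'-q\|\le\frac{2N}n,\qquad\sum_iq_i'\le\frac32.$$

**Proof:** By (11) and the intermediate value theorem, some $q_i'\in[c_i/M,(c_i+1)/M]$ satisfies $\zeta(q_i',F_i^{-1}(\tau))=z$. This is the first assertion. Moreover, $\|q'-q\|\le N/M+(N-1)/M$ and $\sum q_i'\le(M+1)/M$, where $M\ge2$. ∎

We pass from $\Pi_c$ to $\mu$ in two steps. The first removes the Lipschitz part of $\log\psi$, at the price of a small relative displacement of every coordinate. Displacement bounds of this type are known for log-Lipschitz perturbations of strongly log-concave measures; see Khudiakova, Maas and Pedrotti [11]. Here we lift the problem to gamma variables and use the Knothe–Rosenblatt coupling.

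**Lemma 5** *Let $\psi\in\Psi(\omega)$, $0<\delta\le1$, $\varepsilon=\omega(\delta)$ and $R=\varepsilon/(n\delta)\le1/8$. There is a probability measure $\tilde\mu=h\mu$, with $\log h$ taking its values in an interval of length $\varepsilon$, whose marginal distribution functions $H_i$ satisfy*
$$|G_i^{-1}(\tau)-H_i^{-1}(\tau)|\le4R\,H_i^{-1}(\tau)\qquad(0<\tau<1,\ 1\le i\le N).$$

**Proof:** The function $g(\theta):=\inf_{\theta'}\{\log\psi(\theta')+nR\,d(\theta,\theta')\}$ is $nR$-Lipschitz for $d$. By (9), the remainder $\rho:=\log\psi-g$ lies in $[0,\varepsilon]$. Put
$$u(\theta):=\exp\frac{\min g-g(\theta)}{n+N},\qquad V(y):=\|y\|\,u\Big(\frac y{\|y\|}\Big)\quad\text{for }y\in(0,\infty)^N.$$
Since $d\le1$, the function $u$ takes values in $[1-R,1]$, and it is $R$-Lipschitz. Let $e_k$ be the $k$-th unit vector. Adding $se_k$ to $y$, with $s>0$, moves $y/\|y\|$ by at most $s/(\|y\|+s)$ in the distance $d$. Therefore
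$$(1-2R)s\le V(y+se_k)-V(y)\le(1+R)s. \tag{12}$$

Let $Y$ have density proportional to $e^{-V(y)}\prod y_i^{c_i}$. Integrating over $\|y\|$ shows that $\xi:=Y/\|Y\|$ has density proportional to $u^{-(n+N)}\prod\theta_i^{c_i}$, that is, to $e^g\prod\theta_i^{c_i}$.

Given $Y_1,\dots,Y_{k-1}$, the conditional density of $Y_k$ has the form $s^{c_k}f(s)$. By (12), integrated over the later coordinates, $f(s)e^{(1+R)s}$ is nondecreasing and $f(s)e^{(1-2R)s}$ is nonincreasing. Monotone likelihood ratios imply stochastic order. So the conditional quantiles lie between those of $X_k/(1+R)$ and $X_k/(1-2R)$, where $X_k$ has the gamma density $s^{c_k}e^{-s}/c_k!$.

Take independent uniform variables $U_1,\dots,U_N$. Realize $X_k$ as the $U_k$-quantile of its law, and successively $Y_k$ as the $U_k$-quantile of its conditional law. Then $\eta:=X/\|X\|$ has law $\mu$, and almost surely
$$\kappa^{-1}\le\frac{\xi_i}{\eta_i}\le\kappa\quad\text{for all }i,\qquad\kappa:=\frac{1+R}{1-2R}\le1+4R.$$

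Finally, reweight the underlying probability by the normalized factor $e^{\rho(\xi)}$. The almost sure inequalities persist. Now $\xi$ has law $\Pi_c$, and $\eta$ has law $h\mu$ with $h$ proportional to $E[e^{\rho(\xi)}\mid\eta]\in[1,e^\varepsilon]$. Hence $\kappa^{-1}H_i^{-1}\le G_i^{-1}\le\kappa H_i^{-1}$, which proves the claim. ∎

The second step shows that a bounded perturbation cannot move many quantiles at once, unless their level is small. The entropy inequality (13) below is in the spirit of the subadditivity theorem of Carlen, Lieb and Loss [4]. We derive it from negative association.

**Lemma 6** *Let $\tilde\mu=h\mu$ be a probability measure, with $\log h$ taking its values in an interval of length $\varepsilon$, and let $H_i$ be its marginal distribution functions. For $z\le0$ and $\tau=\Phi(z)$, define $z_i$ by $H_i^{-1}(\tau)=F_i^{-1}(\Phi(z_i))$. Then*
$$\sum_{i=1}^N(z_i-z)^2\le\varepsilon^2\min\Big\{\frac1\tau,\ \frac{25N}{\log N}\Big\}.$$

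**Proof:** Put $A_i=\{\theta_i\le H_i^{-1}(\tau)\}$ and $\tau_i=\Phi(z_i)$, so that $\tilde\mu(A_i)=\tau$ and $\mu(A_i)=\tau_i$. With $\operatorname{logit}t=\log(t/(1-t))$, let $s_i=\operatorname{logit}\tau-\operatorname{logit}\tau_i$. Then $|s_i|\le\varepsilon$ and
$$K(\tau,\tau_i)=s_i\tau-\log\mu(e^{s_i1_{A_i}}).$$

The function $\Lambda(s)=\log\mu(h^s)$ vanishes at 0 and 1. Its second derivative is a variance of $\log h$, hence at most $\varepsilon^2/4$. Thus
$$\tilde\mu(\log h)=\Lambda'(1)=\int_0^1s\Lambda''(s)\,ds\le\frac{\varepsilon^2}8.$$

Let $I$ be either $\{i:s_i\ge0\}$ or its complement, and put $f=\sum_{i\in I}s_i1_{A_i}$. The summands are monotone in the same direction. Jensen's inequality and Theorem 12 give
$$\tilde\mu(\log h)\ge\tilde\mu(f)-\log\mu(e^f)\ge\sum_{i\in I}K(\tau,\tau_i).$$
Adding the two cases, we obtain
$$\sum_{i=1}^NK(\tau,\tau_i)\le2\tilde\mu(\log h)\le\frac{\varepsilon^2}4. \tag{13}$$
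By Lemma 13(a) in Appendix B, this proves the bound $\varepsilon^2/\tau$.

Lemma 13(b) gives $|z_i-z|\le5\varepsilon/(1+|z|)$. This proves the second bound if $(1+|z|)^2\ge\log N$. Otherwise $\tau\ge\varphi(1+|z|)\ge(2\pi N)^{-1/2}$. The second bound then follows from the first, because $\log N\le\sqrt N$. ∎

**Lemma 7** *Let $\psi\in\Psi(\omega)$. If $R_0\le1/8$, then*
$$\|G^{-1}(\tfrac12)-F^{-1}(\tfrac12)\|\le24R_0.$$
*If $R_1\le1/8$, then*
$$\|G^{-1}(\tau)-F^{-1}(\tau)\|\le24R_1\qquad\text{for all }0<\tau\le\tfrac12.$$

**Proof:** Apply Lemma 5 with $\delta=\delta_0$ or $\delta=\delta_1$, respectively, and write $R$ for $R_0$ or $R_1$. Put $a_i=F_i^{-1}(\tau)^{1/2}$ and $b_i=H_i^{-1}(\tau)^{1/2}$. By Lemma 14 in Appendix B, $|a_i-b_i|\le|z_i-z|/\sqrt{2n}$.

Lemma 6 now bounds the Euclidean distance $\|a-b\|_2$. The bound is $\varepsilon/\sqrt n=R_0$ in the first case, and $5\varepsilon\sqrt{N/(2n\log N)}\le4R_1$ in the second. In both cases $\|a-b\|_2\le4R\le1/2$.

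Lemma 4 gives $\|a\|_2\le\sqrt{3/2}$, whence $\|b\|_2\le\sqrt3$. By the Cauchy–Schwarz inequality,
$$\|H^{-1}(\tau)-F^{-1}(\tau)\|\le\|a-b\|_2(\|a\|_2+\|b\|_2)\le12R.$$
By Lemma 5, also $\|G^{-1}(\tau)-H^{-1}(\tau)\|\le4R\|b\|_2^2\le12R$. ∎

## 5 Equalizing Risks for Finite Samples

We can now prove the main result.

**Theorem 8** *Let $N\ge2$ and $n\ge1$, let $\omega$ be a modulus, and let $\psi\in\Psi(\omega)$. For every count vector with total $n$, the estimate (1) satisfies*
$$\|\hat p-q\|\le4\frac Nn+48R_0\qquad\text{if }m=0,$$
$$\|\hat p-D_m(q)\|\le32\frac Nn+48R_1\qquad\text{if }0\le m<\frac1N,$$
*where $R_0$ and $R_1$ are given by (10).*

**Proof:** Distances in $\Delta^N$ are at most 2, so we may assume that the relevant $R_j$ is at most $1/8$. Lemma 4 with $z=0$ and Lemma 7 give
$$\|G^{-1}(\tfrac12)-q\|\le2N/n+24R_j.$$
If $m=0$, the components of $G^{-1}(\frac12)-\hat p$ have a common sign. The first assertion therefore follows from (6).

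Now let $m$ be arbitrary. If $\tau>1/2$, then $\hat p_i\ge\max\{m,G_i^{-1}(\frac12)\}$, while $D_m(q)_i\le\max\{m,q_i\}$. Both vectors have sum 1, and so
$$\|\hat p-D_m(q)\|=2\sum_i\big(D_m(q)_i-\hat p_i\big)_+\le2\|G^{-1}(\tfrac12)-q\|. \tag{14}$$
This is at most $4N/n+48R_1$.

If $\tau\le1/2$, take $q'$ from Lemma 4, and put $\lambda'=z^2/(2M)$. The components of $W(q',\lambda')$ are $\max\{m,F_i^{-1}(\tau)\}$. Lemma 7 thus gives $\|\hat p-W(q',\lambda')\|\le24R_1$. By Theorem 2,
$$\|\hat p-D_m(q)\|\le48R_1+16\cdot\frac{2N}n.\qquad∎$$

For instance, the Hölder modulus $\omega(s)=s^\gamma$, $0<\gamma\le1$, gives $R_0=n^{-(1+\gamma)/2}$ and $R_1=(N/\log N)^{(1-\gamma)/2}R_0$. The next section shows that this gap between the two problems is real.

## 6 Lower Bounds

The lower bounds need the assumption $\omega(n^{-1/2})\le1$. For a fixed modulus with $\omega(0+)=0$, it holds for all large $n$.

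**Theorem 9** *There is an absolute constant $C$ with the following property. If $N\ge2$, $n\ge1$ and $\omega(n^{-1/2})\le1$, then*
$$\sup_{\psi,\,c}\|\hat p-q\|\ge\frac1C\min\Big\{1,\frac Nn+R_0\Big\}\qquad(m=0),$$
$$\sup_{\psi,\,c,\,m}\|\hat p-D_m(q)\|\ge\frac1C\min\Big\{1,\frac Nn+R_1\Big\}.$$
*Here $\psi$ ranges over $\Psi(\omega)$, $c$ over the count vectors with total $n$, and $m$ over $[0,1/N)$. If in addition $N\ge8$ and $n\ge36N\log N$, then for some $c$ and $m$, two priors in $\Psi(\omega)$ give estimates at distance at least $R_1/3616$.*

The last statement shows that, in this range, no rule depending only on the counts and the threshold can improve the order of the term $R_1$.

**Proof:** *Step 1: the term $N/n$.* Take the uniform prior, $m=0$ and $c=(n,0,\dots,0)$. Then $\hat p=(1-(N-1)y,y,\dots,y)$ for some $y$. Since $F_2(s)=1-(1-s)^M\le Ms$, we have $\tau\le My$. Furthermore,
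$$1-\tau=\mu\Big(\sum_{i\ge2}\theta_i<(N-1)y\Big)\le4My.$$
Indeed, on this event at least half of $\theta_2,\dots,\theta_N$ are below $2y$, and Markov's inequality applies to their number. Thus $y\ge1/(5M)$, and
$$\|\hat p-q\|=2(N-1)y\ge\tfrac1{10}\min\{1,N/n\}. \tag{15}$$

*Step 2: a family of priors.* Given $1\le J<N$, $x\in(0,1)$ and $\delta\in\{\delta_0,\delta_1\}$, put $\varepsilon=\omega(\delta)\le1$ and
$$\chi(\theta):=\max_{i\le J}\min\Big\{1,\frac{(x+\delta-\theta_i)_+}\delta\Big\},\qquad\psi\propto1+\varepsilon\chi.$$
As $|\theta_i-\theta_i'|\le d(\theta,\theta')$, the first inequality in (9) shows that $\psi\in\Psi(\omega)$. With $\beta:=(1+\varepsilon)/(1+\varepsilon\mu(\chi))$ we have
$$G_i(y)=\beta F_i(y)\quad(i\le J,\ y\le x),\qquad G_i\le F_i\quad(i>J). \tag{16}$$
The first relation holds because $\chi=1$ when $\theta_i\le x$ for some $i\le J$. The second follows from Theorem 12. Note also that
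$$1+\frac\varepsilon2\big(1-\mu(\chi)\big)\le\beta\le2,\qquad\mu(\chi)\le\sum_{i\le J}F_i(x+\delta). \tag{17}$$

*Step 3: the term $R_0$.* If $N>\sqrt n$, or if $n$ is below an absolute constant, then $R_0\le n^{-1/2}=O(N/n)$ and (15) suffices. So let $N\le\sqrt n$ with $n$ large. Take $m=0$, $\delta=\delta_0$ and $c=(\lfloor n/2\rfloor,\lceil n/2\rceil,0,\dots,0)$.

By Theorem 8, $|\hat p_1-q_1|\le26\delta$ for every prior in $\Psi(\omega)$. Use the prior of Step 2 with $J=1$ and $x=q_1+26\delta$. Then (16) gives $F_2(\hat p_2)\ge\tau=\beta F_1(\hat p_1)$, and (17) yields
$$F_2(\hat p_2)-F_1(\hat p_1)\ge\frac\varepsilon2\big(1-F_1(q_1+27\delta)\big)F_1(q_1-26\delta).$$
The numbers $c_1/M$ and $(c_1+1)/M$ lie within $\delta$ of $q_1$. Also $M\le2n$, and $q_1\pm27\delta\in[\frac14,\frac34]$ for large $n$. By (11) and (5), the last two factors are therefore bounded below by a positive absolute constant.

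The estimate $\hat p'$ for the uniform prior satisfies $F_2(\hat p_2')=F_1(\hat p_1')$. For $i=1,2$, the density
$$F_i'(s)=M\binom{M-1}{c_i}s^{c_i}(1-s)^{M-1-c_i}$$
is $O(\sqrt n)$ uniformly in $s$ by Stirling's formula, since both exponents are at least $\lfloor n/2\rfloor$. Hence $\|\hat p-\hat p'\|$ is at least an absolute positive multiple of $\varepsilon/\sqrt n=R_0$. One of the two estimates is at least half as far from $q$. Together with (15), this proves the first assertion.

*Step 4: the term $R_1$.* If $N<8$, then $R_1\le2R_0$. If $n<36N\log N$, then $R_1\le6N/n$. In these cases the second assertion follows from the first, as $D_0(q)=q$. In the remaining case, it follows from (15) and the last assertion, which we now prove.

Let $\delta=\delta_1$, $J=\lfloor N/8\rfloor\ge N/16$ and $k=\lfloor n/(2J)\rfloor$. Put $c_1=\dots=c_{2J}=k$, and assign the remaining observations to category $N$. The first $2J$ marginals of $\mu$ then have a common distribution function $F$. With $a=k/M$, our assumptions give
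$$\frac3N\le a\le\min\Big\{\frac12,\frac8N\Big\},\qquad\frac1M\le\delta\le\frac1{6N},\qquad n\le M\le2n.$$
Set $x=a-5\delta$, so that $x-\delta\ge2/N$. From (5) we get
$$K(a,x+\delta)\ge N\delta^2=\frac{\log N}n,\qquad K\Big(a+\frac1M,\,x-\delta\Big)\le49N\delta^2.$$
We insert this in (11) and use $\varphi(1+s)\le\Phi(-s)\le\frac12e^{-s^2/2}$ for $s\ge0$. The result is
$$F(x+\delta)\le\frac1{2N},\qquad F(x-\delta)\ge\Phi\big(-14\sqrt{\log N}\big)\ge N^{-113}. \tag{18}$$
Take the prior of Step 2 with these $J,x,\delta$. By (17) and (18), $\mu(\chi)\le1/16$, and so $\log\beta\ge\varepsilon/4$.

Next we choose the threshold so that the level in (1) is $\tau:=\beta F(x)$. By (18), $\tau<1/N$. It follows that $\sum_iG_i^{-1}(\tau)\le1$. Otherwise the $N$ events $\{\theta_i\le G_i^{-1}(\tau)\}$, each of posterior probability $\tau$, would cover the simplex. On the other hand, $G_1^{-1}(\tau)=x>1/N$. The continuous function $m\mapsto\sum_i\max\{m,G_i^{-1}(\tau)\}$ therefore takes the value 1 at some $m\in[0,1/N)$.

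For this $m$, (16) gives $\hat p_i=x$ for $i\le J$, and $F(\hat p_i)\ge\beta F(x)$ for $J<i\le2J$. The function $\log F$ is concave, because $F$ has a log-concave density. By (18), its slope to the right of $x$ is at most $113(\log N)/\delta$. Consequently
$$\hat p_i-x\ge\frac{\varepsilon\delta}{452\log N}\qquad(J<i\le2J).$$
Interchanging the two blocks of $J$ categories in the prior interchanges them in the estimate. The two estimates are thus at distance at least
$$\frac{2J\varepsilon\delta}{452\log N}\ge\frac{N\varepsilon\delta}{3616\log N}=\frac{R_1}{3616}.\qquad∎$$

## 7 Asymptotic Consequences

So far the counts have been arbitrary. We now draw the statistical conclusions.

**Corollary 1** *Let $\omega$ be a fixed modulus and $\psi\in\Psi(\omega)$.*

*(a) Suppose that the counts are multinomial with parameter $p\in\Delta^N$, and let $0<\gamma<1$. With probability at least $1-\gamma$, simultaneously for all such $\psi$ and all $m\in[0,1/N)$,*
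$$\|\hat p-D_m(p)\|\le16\,\frac{\sqrt N+\sqrt{2\log(1/\gamma)}}{\sqrt n}+32\frac Nn+48R_1.$$
*If $N=o(n)$, the left side tends to zero almost surely, even if $p$, $\psi$ and $m$ vary with $n$.*

*(b) If $m=0$, $\omega(0+)=0$ and $N=o(\sqrt n)$, then $\sqrt n\,\|\hat p-q\|\to0$ uniformly in $c$ and $\psi$.*

*(c) For every count vector, $\int\|\theta-q\|\,d\Pi_c\le e^{\omega(1)}\big(\sqrt{N/n}+2N/n\big)$.*

**Proof:** We have $E\|q-p\|\le\sqrt{N/n}$, and one observation changes $\|q-p\|$ by at most $2/n$. The bounded differences inequality and Theorems 2 and 8 give the estimate in (a). For the convergence, take $\gamma=n^{-2}$, note that $R_1\le\omega(1)\sqrt{N/(n\log2)}$, and apply the Borel–Cantelli lemma.

Part (b) is immediate from Theorem 8.

For (c), use $\Pi_c\le e^{\omega(1)}\mu$. The mean of $\mu$ is within $2N/n$ of $q$, and the variances of its coordinates sum to at most $1/n$. ∎

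For $m=0$ and fixed $N$, Theorem 8 and parts (a) and (c) contain both kinds of consistency in [13, Theorem 3]. The growth conditions on $N$ in (a) and (b) cannot be weakened. This follows from (15), since the counts used there occur with certainty when $p=(1,0,\dots,0)$.

If no rate is required, much less is needed of the prior. We say that a density has *full support* if it gives positive mass to every nonempty relatively open subset of $\Delta^N$. This includes all Dirichlet priors. The $G_i$ are still continuous and strictly increasing, so (1) remains well defined. The following proof uses the large deviation argument of [6].

**Theorem 10** *Fix $N$ and a prior density of full support. As $n\to\infty$, we have $\|\hat p-D_m(q)\|\to0$ uniformly in $c$ and $m\in[0,1/N)$. If $q\to p$, then $\Pi_c$ converges weakly to the point mass at $p$.*

**Proof:** By compactness, it suffices to consider sequences with $q\to p$. The posterior density is proportional to $e^{-nI_q}\psi$, where $I_q(\theta)=\sum q_i\log(q_i/\theta_i)$. The minimum of $I_q$ subject to $\theta_i=x$ is $K(q_i,x)$. Also, $I_q\to I_p$ locally uniformly in the interior of $\Delta^N$, and $I_p$ is continuous as a map to $[0,\infty]$. Full support therefore gives, for every nonempty relatively open $U$,
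$$\liminf\frac1n\log\int_Ue^{-nI_q}\psi\ge-\inf_UI_p.$$
In particular, the normalizing integral is $e^{o(n)}$. Combining the last inequality with $I_q(\theta)\ge K(q_i,\theta_i)$, we obtain
$$-\frac1n\log G_i(x)\to K(p_i,x)\quad(0<x<p_i),\qquad G_i(x)\to1\quad(x>p_i).$$
This proves the weak convergence.

Now let $0<\tau_n\le1/2$ be arbitrary and put $\lambda_n=-n^{-1}\log\tau_n$. Along any subsequence with $\lambda_n\to\lambda\in[0,\infty]$, the two limits above imply $G_i^{-1}(\tau_n)\to\ell(p_i,\lambda)$, where $\ell(\cdot,\infty):=0$. Hence
$$G_i^{-1}(\tau_n)-\ell(q_i,\lambda_n)\to0.$$
When the level in (1) is at most $1/2$, the first assertion follows from this and (6). When it exceeds $1/2$, take $\tau_n=1/2$ and use (14). ∎

Full support is also necessary for Bayesian consistency at every $p$, since the posterior gives no mass to an open set that the prior misses.

## 8 The Example Revisited

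For $\psi\in\Psi(\omega)$ and $q$ not a vertex, Theorem 8 and Lemma 3 give
$$\|\hat p-S_m(q)\|\le32\frac Nn+48R_1+2N\alpha^2.$$
So the factor $\alpha$ returned by the fast algorithm of [13] yields an explicit bound on the error of that algorithm as an approximation to (1).

The last term cannot be dropped. Let the data come from $p=(0,\frac14,\frac34)$, and fix $0<m\le\frac1{10}$. For every prior density of full support, Theorems 2 and 10 show that $\hat p\to D_m(p)$ almost surely. Square-root discounting converges to $S_m(p)$, which is a different vector by Section 3. Both maps are continuous at $p$, so the discrepancy persists for nearby vectors with strictly positive components.

This does not contradict the asymptotic equality of risks in [13, Section 6]. The risks of the two discounted components both tend to 1, so their difference vanishes however the discount is divided between them. It is the exponential rates of this convergence that (1) equalizes.

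We have not optimized the constants, and the lower bound for (3) is a worst case over thresholds. When $nm$ is bounded, any probability vector with components at most $\max\{m,q_i\}$ lies within $2Nm=O(N/n)$ of $q$. In that range, our bounds do not distinguish between discounting rules.

## Appendix A

The following inequalities go back to Alfers and Dinges [1]. We quote them in the form proved by Zubkov and Serov [14].

**Theorem 11** *Let $X$ be binomial with parameters $M\ge1$ and $x\in(0,1)$. Put $C_0=(1-x)^M$, $C_M=1-x^M$, and*
$$C_k=\Phi\Big(\operatorname{sgn}(k/M-x)\sqrt{2MK(k/M,x)}\Big)\qquad(0<k<M).$$
*Then $C_k\le P(X\le k)\le C_{k+1}$ for $0\le k<M$.*

Since $\Phi(-s)\le e^{-s^2/2}$ for $s\ge0$, the inequalities remain true if the displayed formula is also used for $k=0$ and $k=M$. The identity $F_i(x)=1-P(X\le c_i)$ then gives (11).

We also use the negative association of the Dirichlet distribution; see Joag-Dev and Proschan [9].

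**Theorem 12** *Let $\mu$ be a Dirichlet distribution. Let $f,g$ be bounded functions of disjoint sets of coordinates, both nondecreasing or both nonincreasing. Then $\mu(fg)\le\mu(f)\mu(g)$.*

By induction, the corresponding inequality holds for any number of nonnegative factors.

## Appendix B

**Lemma 13** *For $z\le0$, $\tau=\Phi(z)$ and $w\in\mathbb R$:*

*(a) $K(\tau,\Phi(w))\ge\tau(w-z)^2/4$;*

*(b) $|\operatorname{logit}\Phi(w)-\operatorname{logit}\Phi(z)|\ge(1+|z|)\,|w-z|/5$.*

**Proof:** The function $r(s)=\varphi(s)/\Phi(-s)$ satisfies $r'=r(r-s)>0$. Komatu's inequality [8, p. 17] states that $r(s)\ge(s+\sqrt{s^2+2})/2$ for $s\ge0$. For such $s$, it gives $r'(s)\ge1/2$ and $r(s)\ge(1+s)/2$.

The function $w\mapsto K(\tau,\Phi(w))$ and its derivative vanish at $z$. Its second derivative is $\tau r'(-w)+(1-\tau)r'(w)$, which is at least $\tau/2$ because $\tau\le1/2$. This proves (a).

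The derivative of $\operatorname{logit}\Phi(s)$ is $r(s)+r(-s)\ge(1+|s|)/2$. The mean of $|s|$ over any interval with endpoint $z$ is at least $2|z|/5$. Indeed, it is at least $|z|/2$ if the interval does not contain 0. Otherwise it equals $(z^2+w^2)/(2(|z|+|w|))\ge(\sqrt2-1)|z|$. This proves (b). ∎

The last lemma is a one-dimensional instance of Caffarelli's contraction theorem [3]. We include the short proof.

**Lemma 14** *The function $z\mapsto F_i^{-1}(\Phi(z))^{1/2}$ has Lipschitz constant at most $(2n)^{-1/2}$.*

**Proof:** It suffices to treat $T(z):=\arcsin\big(F_i^{-1}(\Phi(z))^{1/2}\big)$. Under $\mu$, the variable $\arcsin\sqrt{\theta_i}$ has density
$$f(x)\propto(\sin x)^{2c_i+1}(\cos x)^{2(M-c_i)-1}\qquad(0<x<\pi/2),$$
and $-(\log f)''\ge2M\ge2n$. With $x=T(z)$ and $b=(\log f)'(x)$, it follows that $f(x+s)\le f(x)e^{bs-ns^2}$ for all real $s$. If $b\ge-z\sqrt{2n}$, then
$$\Phi(z)=\int_0^\infty f(x-s)\,ds\le f(x)\int_0^\infty e^{z\sqrt{2n}\,s-ns^2}\,ds=\frac{f(x)\,\Phi(z)}{\sqrt{2n}\,\varphi(z)}.$$
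If $b<-z\sqrt{2n}$, the same computation applies to $\Phi(-z)=\int_0^\infty f(x+s)\,ds$. In both cases $T'(z)=\varphi(z)/f(x)\le(2n)^{-1/2}$. ∎
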